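# On the worst-case number of inner iterations per outer iteration of a Lagrangian barrier algorithm for strongly convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conn, Gould and Toint showed that, on regular problems, their Lagrangian barrier algorithm eventually needs one inner iteration per outer iteration. We ask how many it may need before then. Consider strongly convex problems with uniformly bounded data and a strictly feasible starting point. Suppose that the inner iteration uses exact second derivatives, standard trust-region rules, and steps between the steepest-descent and Newton directions. We show that the worst-case count at outer iteration $k$ is $\exp(\Theta((1+\alpha)^k))$, where $\alpha\in(0,1]$ is the exponent in the shifts. The lower bound needs only two variables and two constraints, and implies that accuracy $\epsilon$ can cost $\exp(\Omega(\epsilon^{-\sigma}))$ iterations for an explicit $\sigma>0$. A floor on the multiplier estimates makes the cost polynomial in $1/\epsilon$. With $\alpha=1$, suitable tolerances and a unique Lagrange multiplier, it makes the cost $O(\log^2(1/\epsilon))$.

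**Keywords:** Convex optimization, inequality constraints, barrier methods, trust regions, complexity.

## 1 Introduction

Our subject is the cost of solving the convex program

$$\underset{x\in\Re^n}{\text{minimize}}\quad f(x) \tag{1.1}$$

subject to

$$c_i(x)\ge 0,\qquad i=1,\dots,m, \tag{1.2}$$

from a starting point $\hat x$ and initial multiplier estimates $\lambda^{(0)}$. The class of problems is described by one constant $M\ge1$.

**AS1.** The functions $f$ and $c_i$ are twice continuously differentiable on $\Re^n$, with $M^{-1}I\preceq\nabla^2f\preceq MI$ and $0\preceq-\nabla^2c_i\preceq MI$.

**AS2.** The numbers $c_i(\hat x)$ and $\lambda_i^{(0)}$ lie in $[1/M,M]$. The numbers $m$, $\|\nabla f(\hat x)\|$ and $\|\nabla c_i(\hat x)\|$ are at most $M$.

We study the Lagrangian barrier algorithm of Conn *et al.* (1997). Each outer iteration applies a trust-region method to

$$f(x)-\sum_{i=1}^m\lambda_is_i\log(c_i(x)+s_i),\qquad s_i=\mu\lambda_i^{\alpha},$$

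and then updates the multiplier estimates $\lambda$ or the penalty parameter $\mu$. The exponent $\alpha$ lies in $(0,1]$. The value $\alpha=0$ would give the modified barrier function of Polyak (1992). Conn *et al.* (1992) proved that, under regularity assumptions, one inner iteration per outer iteration ultimately suffices. Their result does not bound the work done before this regime begins, and our aim is to determine that work.

The difficulty comes from a feature that is asymptotically a virtue: the estimates for inactive constraints tend to zero superlinearly. Take $\alpha=1$, $\mu=0.1$ and $\lambda_i^{(0)}=1$. Five updates at points where $c_i\ge1$ leave the $i$-th logarithm with a weight of at most $10^{-63}$. If that constraint then turns out to be active, the inner iteration must work with this weight.

Let $N_k$ be the number of inner iterations in outer iteration $k$. For the implementation stated in section 3, which uses exact second derivatives, we prove the following.

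* Under AS1 and AS2, $N_k\le\exp(C(1+\alpha)^k)$.
* Suppose that each step is a nonnegative combination of the steepest-descent and Newton directions. For every choice of the algorithmic constants there is a family of problems in $\Re^2$, satisfying AS1 and AS2 with a common $M$, which contains for each $k\ge1$ a problem with $N_k\ge\exp((1+\alpha)^k)$. On this family the worst-case cost of accuracy $\epsilon$ is exponential in a power of $1/\epsilon$.
* If the estimates are kept above one of the algorithm's own tolerances, the total cost is polynomial in $1/\epsilon$. If also $\alpha=1$, that tolerance decreases slowly enough and the Lagrange multiplier is unique, the cost is $O(\log^2(1/\epsilon))$. Neither bound needs strict complementarity.

We know of no earlier worst-case bound for this algorithm. The bounds known for its relatives are polynomial. For quadratic augmented Lagrangians, see Grapiglia and Yuan (2019), Birgin and Martínez (2019) and Birgin *et al.* (2026). For the classical logarithmic barrier, see Hinder and Ye (2018) and Hamad and Hinder (2026). Melman and Polyak (1996) count Newton steps for the modified barrier method on quadratic programs, and Laude (2026) does so for Bregman proximal multiplier methods. Hinder and Ye also give an exponential lower bound for gradient descent with a fixed stepsize, and remove it by adapting the stepsize. Our lower bound holds for every rule for adapting the trust-region radius.

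It is well known that primal barrier steps can behave badly near the boundary (see Wright, 1995, and the slow progress around a discretized circle in Powell, 1993). Safeguards on multiplier updates are also established practice; Ben-Tal and Zibulevsky (1997) restrict the ratio of successive estimates. What is new here is the size of the effect, the fact that the algorithm produces it from fixed starting data, and the bounds that a safeguard yields.

Section 2 fixes notation and section 3 states the algorithm. Section 4 contains the upper and lower bounds, and section 5 treats the safeguard.

## 2 Notation

Norms are Euclidean unless marked otherwise. The Lagrangian is $\ell(x,y)=f(x)-y^Tc(x)$. Given positive vectors $\lambda$ and $s$, we define the *weights* $w_i=\lambda_is_i$, the *slacks* $r_i(x)=c_i(x)+s_i$, and the Lagrangian barrier function

$$\Psi(x)=f(x)-\sum_{i=1}^m w_i\log r_i(x). \tag{2.1}$$

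We put $\Psi(x)=+\infty$ unless all slacks are positive. With

$$\bar\lambda_i(x)=\frac{w_i}{r_i(x)}\quad\text{and}\quad D_i(x)=\frac{w_i}{r_i(x)^2}, \tag{2.2}$$

we have $\nabla\Psi(x)=\nabla_x\ell(x,\bar\lambda(x))$ and

$$c_i(x)\bar\lambda_i(x)=s_i(\lambda_i-\bar\lambda_i(x))\le w_i. \tag{2.3}$$

By AS1, both $\Psi$ and $\ell(\cdot,y)$, for $y\ge0$, are strongly convex with modulus $1/M$. The solution of (1.1)–(1.2) is denoted by $x^*$.

A superscript $(k)$ refers to outer iteration $k$, and $(k,j)$ to its $j$-th inner iteration. We drop superscripts when they are clear.

The letter $C$ denotes a positive constant, not always the same, that depends only on $M$ and the algorithmic constants of section 3. It never depends on $k$ or $\epsilon$. We write $a\lesssim b$, or $b\gtrsim a$, for $a\le Cb$.

## 3 Statement of the algorithm

The outer iteration is that of Conn *et al.* (1992), for problems without simple bounds.

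> **Algorithm 3.1 [Outer iteration]**
>
> **Step 0: [Initialization]** Choose $\alpha\in(0,1]$, $\mu^{(0)},\tau\in(0,1)$ and positive constants $\omega_0,\eta_0,\alpha_\omega,\beta_\omega,\alpha_\eta,\beta_\eta$ with
> $$\frac{\alpha}{1+\alpha}<\alpha_\eta<\min(1,\alpha_\omega),\qquad \beta_\eta<\min(1,\beta_\omega). \tag{3.1}$$
> An accuracy $\epsilon\in[0,\frac12]$ is given. Set $\omega^{(0)}=\omega_0(\mu^{(0)})^{\alpha_\omega}$, $\eta^{(0)}=\eta_0(\mu^{(0)})^{\alpha_\eta}$ and $k=0$.
>
> **Step 1: [Inner iteration]** Set $s_i^{(k)}=\mu^{(k)}(\lambda_i^{(k)})^\alpha$. Use Algorithm 3.2 to find $x^{(k)}$ with $\|\nabla\Psi^{(k)}(x^{(k)})\|\le\omega^{(k)}$. Set $\bar\lambda^{(k)}=\bar\lambda(x^{(k)})$.
>
> **Step 2: [Tests]** Stop if
> $$\pi^{(k)}\stackrel{\rm def}{=}\max\Big(\|\nabla\Psi^{(k)}(x^{(k)})\|,\ \big\|[c_i(x^{(k)})\bar\lambda_i^{(k)}]_{i=1}^m\big\|\Big)\le\epsilon. \tag{3.2}$$
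> Otherwise go to Step 3 if
> $$\mu^{(k)}\|\bar\lambda^{(k)}-\lambda^{(k)}\|\le\eta^{(k)}, \tag{3.3}$$
> and to Step 4 if not.
>
> **Step 3: [Update the estimates]** Set $\lambda^{(k+1)}=\bar\lambda^{(k)}$, $\mu^{(k+1)}=\mu^{(k)}$, $\omega^{(k+1)}=\omega^{(k)}(\mu^{(k)})^{\beta_\omega}$ and $\eta^{(k+1)}=\eta^{(k)}(\mu^{(k)})^{\beta_\eta}$. Increment $k$ and return to Step 1.
>
> **Step 4: [Reduce the penalty parameter]** Set $\lambda^{(k+1)}=\lambda^{(k)}$, $\mu^{(k+1)}=\tau\mu^{(k)}$, $\omega^{(k+1)}=\omega_0(\mu^{(k+1)})^{\alpha_\omega}$ and $\eta^{(k+1)}=\eta_0(\mu^{(k+1)})^{\alpha_\eta}$. Increment $k$ and return to Step 1.

By (2.3), our test (3.3) is the test (3.8) of Conn *et al.* (1992). By (3.1), $\omega^{(k)}\lesssim\eta^{(k)}$.

The *safeguarded algorithm* differs in one respect. At the start of Step 1 it makes the replacement

$$\lambda_i^{(k)}\leftarrow\max(\lambda_i^{(k)},\eta^{(k)}),\qquad i=1,\dots,m. \tag{3.4}$$

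For that algorithm, $\lambda^{(k)}$ means the vector after the replacement.

> **Algorithm 3.2 [Inner iteration]**
>
> **Step 0: [Initialization]** Constants $\kappa\ge2$, $0<\nu_1<\nu_2<1$ and $0<\gamma_0\le\gamma_1<1<\gamma_2\le\gamma_3$ are given. Start from $x=x^{(k-1)}$ if Step 3 of Algorithm 3.1 has just been executed, and from $x=\hat x$ otherwise. Write $G=\nabla\Psi(x)$ for the current gradient. Choose a radius $\Delta$ with $\kappa^{-1}\min(1,\|G\|)\le\Delta\le\kappa\max(1,\|G\|)$.
>
> **Step 1: [Test]** If $\|G\|\le\omega^{(k)}$, return $x^{(k)}=x$.
>
> **Step 2: [Compute a step]** With $y=\lambda^{(k)}$ or $y=\bar\lambda(x)$, let
> $$H=\nabla_{xx}\ell(x,y)+\sum_{i=1}^m D_i(x)\nabla c_i(x)\nabla c_i(x)^T.$$
> Find $p$ with $\|p\|\le\kappa\Delta$ and
> $${\rm pred}\stackrel{\rm def}{=}-G^Tp-\tfrac12p^THp\ \ge\ \kappa^{-1}\|G\|\min(\Delta,\|G\|/\|H\|). \tag{3.5}$$
>
> **Step 3: [Accept or reject]** Compute the ratio $(\Psi(x)-\Psi(x+p))/{\rm pred}$. If it is at most $\nu_1$, the iteration is *unsuccessful*: multiply $\Delta$ by a factor in $[\gamma_0,\gamma_1]$. Otherwise it is *successful*: replace $x$ by $x+p$. If the ratio is at least $\nu_2$, the iteration is *very successful*: also multiply $\Delta$ by a factor in $[\gamma_2,\gamma_3]$. Return to Step 1.

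The count $N_k$ is the number of executions of Step 2. Condition (3.5) is the usual Cauchy decrease, and the choice $y=\bar\lambda(x)$ gives $H=\nabla^2\Psi(x)$.

Besides using exact second derivatives, we have fixed three details that Conn *et al.* (1992) leave open. The radius factors are bounded away from one, the initial radius is bounded above, and the inner iteration restarts from $\hat x$ after a reduction of $\mu$. These three choices serve the upper bounds and do not affect the argument for the lower bound.

## 4 Complexity analysis

We start with the upper bound. The first three lemmas hold with or without the safeguard (3.4).

**Lemma 4.1** *Assume AS1 and AS2. Then $\|\lambda^{(k)}\|$, $\|\bar\lambda^{(k)}\|$ and $\|x^{(k)}-\hat x\|$ are at most $C$. At the starting point of each inner iteration, $r_i\ge\alpha s_i/(1+\alpha)$ for all $i$.*

**Proof.** We first bound the weights, following Conn *et al.* (1997). The quantity $\max(\eta_0,\|\lambda^{(k)}\|_\infty)$ is unchanged by Step 4 and by (3.4). Step 3 raises it by at most $\eta^{(k)}/\mu^{(k)}$. The increases made with one value $\mu$ sum to at most $\eta_0\mu^{\alpha_\eta-1}/(1-\mu^{\beta_\eta})$, and the values of $\mu$ form a geometric sequence. Hence $\|\lambda^{(k)}\|\lesssim(\mu^{(k)})^{\alpha_\eta-1}$, and (3.1) gives

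$$w_i^{(k)}\lesssim(\mu^{(k)})^{1-(1+\alpha)(1-\alpha_\eta)}\le1.$$

Let $x$ be any point with positive slacks. Put $y=\bar\lambda(x)$, $G=\nabla\Psi(x)$ and $d=\|x-\hat x\|$. Convexity gives $\ell(\hat x,y)\ge\ell(x,y)-\|G\|d$, and $f(x)\ge f(\hat x)-Md+d^2/(2M)$. With (2.3) and AS2, these yield

$$\frac{\|y\|_1}{M}+\frac{d^2}{2M}\le\sum_iw_i+(M+\|G\|)d. \tag{4.1}$$

At $x=x^{(k)}$ we have $\|G\|\le\omega_0$, so $d$ and $\|\bar\lambda^{(k)}\|$ are at most $C$. Each component of $\lambda^{(k)}$ is an initial value, a component of an earlier $\bar\lambda^{(l)}$, or a value $\eta^{(l)}$. Thus $\|\lambda^{(k)}\|\le C$ too.

The last claim is clear if $c_i\ge0$ at the starting point. Otherwise that point is $x^{(k-1)}$, and $\lambda_i^{(k-1)}<\bar\lambda_i^{(k-1)}\le\lambda_i^{(k)}$. With $v=\lambda_i^{(k-1)}/\lambda_i^{(k)}\in(0,1)$, (2.3) gives

$$-c_i(x^{(k-1)})\le s_i^{(k-1)}(1-v)=s_i^{(k)}v^\alpha(1-v)\le s_i^{(k)}/(1+\alpha).\qquad■$$

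It follows from this lemma and (2.3) that

$$\pi^{(k)}\lesssim(\mu^{(k)})^{\alpha_\eta}\ \text{ always},\qquad \pi^{(k)}\lesssim\eta^{(k)}\ \text{ when (3.3) holds}. \tag{4.2}$$

So $\pi^{(k)}\to0$ in any run with infinitely many outer iterations. The residual also controls infeasibility. Indeed, if $c_i(x^{(k)})<0$, then $|c_i|<s_i\le\bar\lambda_i^{\alpha}$, and so $|c_i|^{1+1/\alpha}\le\pi^{(k)}$. All limit points of $(x^{(k)},\bar\lambda^{(k)})$ are therefore Kuhn-Tucker pairs, and $x^{(k)}\to x^*$.

The next lemma uses a local Lipschitz constant for $\nabla\Psi$, as Hinder and Ye (2018) do for the classical barrier. At an inner iterate, let

$$L=1+\sum_i(\bar\lambda_i+D_i),\qquad \underline r=\min(1,r_1,\dots,r_m).$$

**Lemma 4.2** *Assume AS1 and AS2. In every outer iteration the following hold.*

*(a) The initial radius and the gap $\Psi(x^{(k,0)})-\min\Psi$ are at most $C$. Every inner iterate satisfies $\|x-\hat x\|\le C$ and $w_i\log(1/r_i)\le C$.*

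*(b) A successful iteration reduces $\Psi$ by at least $C^{-1}\|G\|\min(\Delta,\|G\|/L)$.*

*(c) An iteration is very successful if $\Delta\le C^{-1}\min(\underline r,\|G\|/L)$.*

**Proof.** At the starting point, Lemma 4.1 gives $\bar\lambda_i\le(1+1/\alpha)\lambda_i$. Hence the initial gradient and radius are bounded. Since $s\log(1/s)\le1$, the same lemma gives $\Psi(x^{(k,0)})\le f(\hat x)+C$.

For any $x$ with positive slacks and $d=\|x-\hat x\|$, concavity gives $r_i\le s_i+M+Md$. Therefore

$$\Psi(x)-f(\hat x)\ge\frac{d^2}{2M}-C(1+d)+\sum_iw_i\max(0,\log(1/r_i)).$$

As $\Psi$ never increases during the inner iteration, (a) follows.

By (a), $\|H\|\lesssim L$, so (3.5) gives (b). If $\Delta\le\underline r/C$, every slack keeps at least half its value on the segment from $x$ to $x+p$. On that segment $\|\nabla^2\Psi\|\lesssim L$, so the actual and predicted reductions differ by at most $CL\Delta^2$. If also $\Delta\le\|G\|/L$, then ${\rm pred}\gtrsim\|G\|\Delta$. The ratio then differs from one by at most $CL\Delta/\|G\|$, which proves (c). ■

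**Lemma 4.3** *Assume AS1 and AS2, and let $\omega=\omega^{(k)}$ and $w=\min_iw_i^{(k)}$. Then $N_k\lesssim\omega^{-3}w^{-2}$.*

**Proof.** Recall that $\omega,w\lesssim1$. Until termination $\|G\|>\omega$, so (4.1) and Lemma 4.2(a) give $\bar\lambda_i\lesssim\|G\|/\omega$. Since $r_i=w_i/\bar\lambda_i$ and $D_i=\bar\lambda_i^2/w_i$,

$$\underline r\gtrsim\frac{\omega w}{\|G\|},\qquad L\lesssim\frac{\|G\|^2}{\omega^2w}.$$

By Lemma 4.2, there is a threshold $\theta=\omega^2w/C$ such that an iteration with $\Delta\|G\|\le\theta$ is very successful. Moreover, each successful iteration reduces $\Psi$ by at least $\min(\Delta\|G\|,\theta)/C$.

Lemma 4.2(a) also gives $\|G\|\le\bar G=\exp(C/w)$. The radius therefore never falls below $\underline\Delta=\min(\Delta^{(k,0)},\gamma_0\theta/\bar G)$, and

$$Q\stackrel{\rm def}{=}1+|\log\underline\Delta|\lesssim\frac1{\omega w}.$$

Call an iteration *small* if $\Delta\|G\|\le\gamma_0\theta$, and *large* if it is successful but not small. There are at most $C/\theta$ large iterations. An unsuccessful iteration has $\Delta\|G\|>\theta$ and leaves $G$ unchanged, so its successor is not small. Each maximal run of small iterations thus begins at $j=0$ or follows a large iteration.

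Within such a run the radius grows by a factor of at least $\gamma_2$ each time, and lies between $\underline\Delta$ and $\theta/\omega\lesssim1$. The run has length at most $CQ$. Hence the number $n_s$ of successful iterations is at most $CQ/\theta$.

The number $n_u$ of unsuccessful iterations is bounded in the usual way (see Gratton *et al.*, 2008), from

$$\underline\Delta\le\Delta^{(k,0)}\gamma_3^{n_s}\gamma_1^{n_u}. \tag{4.3}$$

This gives $n_u\lesssim n_s+Q$, and the lemma follows. ■

We now define

$$\rho=(\mu^{(0)})^{\beta_\eta}\quad\text{and}\quad\sigma=\frac{\log(1+\alpha)}{\log(1/\rho)}, \tag{4.4}$$

so that $(1+\alpha)^k=\rho^{-\sigma k}$. For example, $\alpha=1$, $\mu^{(0)}=0.1$ and $\beta_\eta=0.9$ give $\sigma\approx0.33$.

**Theorem 4.4** *Assume AS1 and AS2. Then $N_k\le\exp(C(1+\alpha)^k)$ for all $k$. A run with $\epsilon>0$ in which Step 4 is never executed takes at most $\exp(C\epsilon^{-\sigma})$ inner iterations in total.*

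**Proof.** The slacks at $x^{(k)}$ are bounded, so $\bar\lambda_i^{(k)}\gtrsim\mu^{(k)}(\lambda_i^{(k)})^{1+\alpha}$. Also $\mu^{(k)}\ge\tau^k\mu^{(0)}$. Thus $b_k=\max(0,\max_i\log(1/\lambda_i^{(k)}))$ satisfies

$$b_{k+1}\le(1+\alpha)b_k+C(k+1),$$

whence $b_k\lesssim(1+\alpha)^k$. Since $\log(1/\omega^{(k)})\lesssim(k+1)^2$, Lemma 4.3 gives the first claim.

If Step 4 is never executed, (4.2) shows that every outer iteration but the last has $\rho^k\gtrsim\epsilon$. So $(1+\alpha)^k\lesssim\epsilon^{-\sigma}$ throughout the run, and summation gives the second claim. ■

To show that these bounds are attained, we need to say more about the step.

**AS3.** Each step $p$ is a nonnegative combination of $-G$ and $-H^{-1}G$.

The Cauchy step, dogleg steps and shortened Newton steps satisfy AS3. In two variables, which is all we need, so do the other standard choices.

* The exact step for a Euclidean trust region is $-(H+\nu I)^{-1}G$ with $\nu\ge0$. For $2\times2$ matrices,
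$$(H+\nu I)^{-1}=\frac{\det(H)\,H^{-1}+\nu I}{\det(H+\nu I)}.$$
* The unpreconditioned truncated conjugate gradient path (Steihaug, 1983) is the dogleg path.
* Conn *et al.* (1992) apply conjugate gradients starting from the Cauchy point. Suppose that this point minimizes the model along $-G$ and is not the Newton point. The model gradient there is orthogonal to $G$, so after one further unpreconditioned iteration it is parallel to $G$. That iterate is therefore a positive multiple of $-H^{-1}G$, and the next is the Newton step. Every point of this path satisfies AS3.

Our problems ask for the projection of a point onto the intersection of a half-plane and a disc. Write $\mu=\mu^{(0)}$ and $h=\rho/(\mu(1-\rho))$. For a fixed scale $S\ge1$ and $z=Sx\in\Re^2$, problem $P(\delta)$ has

$$f=z_1+\tfrac h2\|z\|^2,\qquad c_1=z_1,\qquad c_2=z_1+z_2-\tfrac12\|z\|^2-\delta. \tag{4.5}$$

For small $\delta>0$, its solution and multipliers are

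$$z^*=(0,\,1-\sqrt{1-2\delta}),\qquad\lambda_2^*=\frac{hz_2^*}{1-z_2^*}>0,\qquad\lambda_1^*=1-\lambda_2^*>0.$$

The constraint Jacobian at the solution has an inverse that is bounded independently of $\delta$. So $P(\delta)$ meets the smoothness, independence, second-order and strict complementarity conditions of Conn *et al.* (1992). Only the last of these weakens as $\delta\to0$, because $\lambda_2^*$ is of order $\delta$.

We shall choose $\delta$ so that

(i) the second constraint is inactive during the first $K$ outer iterations, and its weight collapses;

(ii) outer iteration $K$ starts near the circle $c_2=0$, well inside a ball that contains no acceptable point;

(iii) the inner iterates cannot move away from the circle, and once they are very close to it all steps are tiny; and

(iv) leaving the ball takes doubly exponentially many steps.

**Theorem 4.5** *For any choice of the algorithmic constants there are $t\in(0,\frac14)$, $S$, $\hat x$, $\lambda^{(0)}$ and $M$, depending only on those constants, with the following property. Let $K\ge1$, $T=t\rho^{K-1}$, $0\le\epsilon\le T/3$ and*

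$$(1-2\sqrt t)\,T\le\delta\le(1-\sqrt t)\,T. \tag{4.6}$$

*Then $P(\delta)$ satisfies AS1 and AS2. If AS3 holds, Algorithm 3.1 without the safeguard executes Step 3 at outer iterations $0,\dots,K-1$, and takes at least*

$$\exp\big((1+\alpha)^K\big)$$

*successful inner iterations in outer iteration $K$.*

**Proof.** In this proof, the constants in $O(\cdot)$ depend only on the algorithmic constants, and not on $t$, $k$, $K$ or $\delta$. We require finitely many times that $t$ be small enough. Put

$$t_k=t\rho^k,\qquad q=\max(\rho,\mu^{\beta_\omega-\beta_\eta})<1,\qquad E_k=\exp(-4(1+\alpha)^k),$$

and choose

$$S=\max(1,\omega_0/t^2),\qquad\hat x=(1,1)/S,\qquad\lambda^{(0)}=(1+ht/\rho,\ t^{4/\alpha}E_0).$$

Then AS1 and AS2 hold with $M$ independent of $\delta$. By Lemma 4.3, every call of Algorithm 3.2 terminates.

We work in the variable $z$. This scaling preserves function values, multiplier estimates, AS3 and the inequality ${\rm pred}\ge0$. It divides the gradient tolerance by $S$. As long as only Step 3 has been executed, the scaled tolerance satisfies

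$$\omega^{(k)}/S\le t^2\mu^{k\beta_\omega}\le tq^kt_k. \tag{4.7}$$

**(i) The first $K$ outer iterations.** Define $v_k$ by $\lambda_1^{(k)}=1+ht_{k-1}v_k$, so that $v_0=1$. We show by induction, for $k\le K$, that iteration $k$ is reached through Step 3 alone, and that

$$|v_k-1|\le\sqrt t/8,\qquad\lambda_2^{(k)}\le t_k^{4/\alpha}E_k. \tag{4.8}$$

These inequalities imply

$$s_2^{(k)}\le t_k^4,\qquad w_2^{(k)}\le t_k^{4+4/\alpha}E_{k+1}\le t_k^8E_{k+1}. \tag{4.9}$$

They also give $s_1^{(k)}=\mu+O(t_k)$, and hence

$$\bar\lambda_1(z)=1+ht_{k-1}v_k-z_1/\mu+O(t_k^2)\quad\text{for }|z_1|\le3t_{k-1}. \tag{4.10}$$

Assume (4.8) up to some $k<K$, and consider $\tilde z=(t_kv_k,0)$. Since $\delta\le(1-\sqrt t)t_k$, we have $c_2(\tilde z)\ge\frac34\sqrt t\,t_k$. So $\bar\lambda_2(\tilde z)\le t_k^2$ by (4.9). The choice of $h$ means that $h/\rho-1/\mu=h$, and so (4.10) gives

$$\bar\lambda_1(\tilde z)=1+ht_kv_k+O(t_k^2).$$

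As $\nabla f(\tilde z)=(1+ht_kv_k,0)$, we obtain $\nabla\Psi(\tilde z)=O(t_k^2)$. The function $\Psi$ is strongly convex in $z$ with modulus $h$, and $t_k^2\le tq^kt_k$. By (4.7), therefore,

$$\|z^{(k)}-\tilde z\|=O(tq^kt_k). \tag{4.11}$$

It follows that $\bar\lambda_1^{(k)}=1+ht_k(v_k+O(tq^k))$ and $c_2(z^{(k)})\ge\frac12\sqrt t\,t_k$. The latter bound and (4.9) give

$$\bar\lambda_2^{(k)}\le2t^{5/2}t_k^{4/\alpha}E_{k+1}\le t_{k+1}^{4/\alpha}E_{k+1}.$$

The algorithm does not stop, because $c_1(z^{(k)})\bar\lambda_1^{(k)}\ge t_k/2>\epsilon$. The left side of (3.3) is $O(t\rho^k)$ and the right side is $\eta^{(0)}\rho^k$, so Step 3 is executed. Thus $v_{k+1}=v_k+O(tq^k)$. Summing these increments gives $v_{k+1}=1+O(t)$, which completes the induction.

**(ii) The start of outer iteration $K$.** From now on let

$$w=w_2^{(K)},\qquad r=r_2(z),\qquad a=\nabla c_2(z),\qquad g=\nabla f(z)-\bar\lambda_1(z)\nabla c_1(z),$$

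so that $G=g-(w/r)a$. By (4.9),

$$w\le T^8E_K. \tag{4.12}$$

The inner iteration starts at $z^{(K-1)}=(T,0)+O(tT)$. By (4.6) and (4.9), the slack $r$ there is at most $3\sqrt t\,T$.

Let $\mathcal U$ be the closed ball with centre $z^{(K-1)}$ and radius $t^{1/4}T$. On $\mathcal U$, (4.10) gives

$$g=\frac T\mu\big((1,0)+O(t^{1/4})\big),\qquad a=(1,1)+O(t). \tag{4.13}$$

The vectors $G$ and $g$ have the same component orthogonal to $a$, and its length exceeds $T/2$. By (4.7), the inner iteration cannot terminate in $\mathcal U$.

**(iii) The accepted steps.** Let $p$ be a successful step from a point of $\mathcal U$. The new slack satisfies

$$0<r^+=r+a^Tp-\tfrac12\|p\|^2. \tag{4.14}$$

We have $H=H_0+D_2aa^T$, where $D_2=w/r^2$ and $H_0={\rm diag}(h+y_2+D_1,\ h+y_2)$.

Suppose first that $w/r\le T^{3/2}$. Then $G$ obeys the same estimate (4.13) as $g$. Also $y_2\le1$, so the diagonal entries of $H_0$ lie between $h$ and $O(1)$. Hence both $a^TG$ and $a^TH_0^{-1}G$ are at least a fixed positive multiple of $\|G\|$. Furthermore,

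$$a^TH^{-1}G=\frac{a^TH_0^{-1}G}{1+D_2\,a^TH_0^{-1}a},\qquad\|H^{-1}G\|\le\frac{\|G\|}h.$$

So there is a constant $C_1=O(1)$ such that

$$\|p\|\le C_1(1+D_2)(-a^Tp) \tag{4.15}$$

holds when $p$ is $-G$ or $-H^{-1}G$. By the triangle inequality, it holds for every step allowed by AS3. In particular, $a^Tp\le0$.

Suppose instead that $w/r>T^{3/2}$, and put $u=a^Tp/r$. From ${\rm pred}\ge0$ and $H_0\succeq hI$,

$$w(\tfrac12u^2-u)\le-g^Tp-\tfrac h2\|p\|^2\le\frac{\|g\|^2}{2h}.$$

Thus $1+u\le3+\|g\|/\sqrt{hw}=O(T/\sqrt w)$. Since $r<wT^{-3/2}$, for small $t$ we get

$$r+a^Tp\le O\big(\sqrt{w/T}\big)\le R\stackrel{\rm def}{=}\sqrt w/T. \tag{4.16}$$

We draw two conclusions.

* If $r>R$, then $w/r\le T^{3/2}$ and $D_2\le1$. By (4.14) and (4.15), $\|p\|\le2C_1(r-r^+)$.
* If $r\le R$, then $r+a^Tp\le R$ in both cases. By (4.14), $r^+\le R$ and $\|p\|\le\sqrt{2R}$.

**(iv) The count.** Let $N$ be the number of successful steps up to and including the first that leaves $\mathcal U$. The steps taken with $r>R$ come first. Their lengths sum, by telescoping, to at most $6C_1\sqrt t\,T\le\frac12t^{1/4}T$. The others must cover the remaining distance, so $N\sqrt{2R}\ge\frac12t^{1/4}T$. Using (4.12) and $T\le t$,

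$$N\ge\frac{t^{1/4}T^{3/2}}{\sqrt8\,w^{1/4}}\ge\frac{t^{-1/4}}{\sqrt8}\exp\big((1+\alpha)^K\big)\ge\exp\big((1+\alpha)^K\big).\qquad■$$

**Corollary 4.6** *In the setting of Theorem 4.5, and under AS3, for each $\epsilon\in(0,t/3]$ there is a $\delta$ for which the algorithm takes at least $\exp((t/3\epsilon)^\sigma)$ successful inner iterations on $P(\delta)$ before it stops or first executes Step 4.*

**Proof.** Take the largest $K$ with $t\rho^{K-1}\ge3\epsilon$. Then $(1+\alpha)^K=\rho^{-\sigma K}>(t/3\epsilon)^\sigma$. ■

The proof of Theorem 4.4 bounds the same portion of any run by $\exp(C\epsilon^{-\sigma})$. So $\sigma$ is the exact exponent for the work done with the initial penalty parameter.

Parts (ii)–(iv) do not involve the trust-region radius. They use only that accepted steps satisfy AS3, do not increase the model and keep the slacks positive. They therefore apply also to Newton's method with backtracking from the unit step. Nor are the bad values of $\delta$ isolated: the intervals (4.6) have a fixed relative width and recur geometrically.

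## 5 The safeguarded case

We now impose (3.4). This alone removes the exponential behaviour.

**Theorem 5.1** *Assume AS1 and AS2, and let $\epsilon>0$. The safeguarded algorithm stops after at most $C\epsilon^{-C}$ inner iterations in total.*

**Proof.** Suppose that iteration $k$ does not stop. By (4.2), $(\mu^{(k)})^{\alpha_\eta}\gtrsim\epsilon$. If Step 4 follows, then $\eta^{(k+1)}\gtrsim\epsilon$. If Step 3 follows, then $\eta^{(k+1)}\gtrsim\epsilon(\mu^{(k)})^{\beta_\eta}$. Hence $\mu^{(k)},\eta^{(k)}\gtrsim\epsilon^C$ throughout the run.

There are thus at most $C\log(1/\epsilon)$ values of $\mu$, each used for at most $C\log(1/\epsilon)$ outer iterations. Moreover,

$$w_i^{(k)}\ge\mu^{(k)}(\eta^{(k)})^{1+\alpha},\qquad\omega^{(k)}/\omega_0\ge(\eta^{(k)}/\eta_0)^{\max(\alpha_\omega/\alpha_\eta,\,\beta_\omega/\beta_\eta)}.$$

Lemma 4.3 completes the proof. ■

For a sharper bound we need one more assumption.

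**AS4.** There is a Lagrange multiplier $\lambda^*$ at $x^*$ such that, for all $y\ge0$,

$$\|y-\lambda^*\|\le M\big(\|\nabla_x\ell(x^*,y)\|+y^Tc(x^*)\big).$$

Hoffman (1952) showed that the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the residual. So AS4 holds for some $M$ exactly when the multiplier is unique. It does not require strict complementarity. The problems of Theorem 4.5 satisfy it with a common $M$, because their Jacobians at the solution have uniformly bounded inverses.

**Theorem 5.2** *Assume AS1, AS2 and AS4, and let $\alpha=1$ and $\beta_\eta<\frac12$. Then the safeguarded algorithm has $\mu^{(k)}\ge1/C$ and $N_k\le C(k+1)$ for all $k$. If $\epsilon>0$, it stops after at most $C\log^2(1/\epsilon)$ inner iterations in total.*

**Proof.** We write $x,\lambda,\mu,\omega,\eta$ for the quantities at iteration $k$, and put $y=\bar\lambda^{(k)}$. A superscript $+$ refers to iteration $k+1$.

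**(i) The penalty parameter.** The argument for (4.1), applied to $(x^*,\lambda^*)$, bounds $\|\lambda^*\|$ and $\|x^*-\hat x\|$. Hence $d_k=\|\lambda^{(k)}-\lambda^*\|$ is at most a constant $C_2\geq1$. Let $e=\|x-x^*\|$. Strong convexity gives

$$\ell(x,\lambda^*)\ge\ell(x^*,\lambda^*)+\frac{e^2}{2M},\qquad\ell(x^*,y)\ge\ell(x,y)-\omega e+\frac{e^2}{2M}.$$

Adding these, we obtain

$$e^2/M+y^Tc(x^*)\le(y-\lambda^*)^Tc(x)+\omega e.$$

By (2.3) and the arithmetic-geometric mean inequality,

$$(y_i-\lambda_i^*)c_i(x)=\mu\lambda_i\Big(\lambda_i+\lambda_i^*-y_i-\frac{\lambda_i\lambda_i^*}{y_i}\Big)\le\mu\lambda_i\big(\sqrt{\lambda_i}-\sqrt{\lambda_i^*}\big)^2\le\mu(\lambda_i-\lambda_i^*)^2.$$

Thus $e^2+y^Tc(x^*)\lesssim\mu d_k^2+\omega^2$. Since $y$ is bounded, $\|\nabla_x\ell(x^*,y)\|\le\omega+Ce$. So AS4 gives

$$\|y-\lambda^*\|\lesssim\sqrt\mu\,d_k+\omega. \tag{5.1}$$

Suppose that $l$ updates have been made with the current value of $\mu$, so that $\eta=\eta_0\mu^{\alpha_\eta+l\beta_\eta}$. Suppose also that $d_k\le C_2\mu^{l\beta_\eta}$, as is true for $l=0$. By (5.1),

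$$\mu\|y-\lambda\|\lesssim\mu^{1+l\beta_\eta}.$$

Since $\alpha_\eta<1$, test (3.3) holds if $\mu$ is below a constant threshold. Then $\|\lambda^+-y\|\le\sqrt m\,\eta$. As (3.1) gives $\alpha_\eta>\frac12$, (5.1) yields $d_{k+1}\lesssim\mu^{1/2+l\beta_\eta}$.

Because $\beta_\eta<\frac12$, it follows that $d_{k+1}\le C_2\mu^{(l+1)\beta_\eta}$ if the threshold is small enough. By induction on $l$, Step 4 is never executed once $\mu$ is below the threshold. Hence $\mu^{(k)}\gtrsim1$.

**(ii) The initial gap.** In iteration $0$, and in any iteration following Step 4, the tolerances and weights are now bounded below by constants. Lemma 4.3 bounds the cost of these iterations by $C$. It remains to treat an iteration $k+1$ that follows Step 3.

We use the function $\varphi(u)=u-1-\log u\ge0$, familiar from the dual interpretation of modified barrier methods (Polyak and Teboulle, 1997). For $z$ in the domain of $\Psi^+$, let $u_i(z)=y_ir_i^+(z)/w_i^+$ and

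$$\Phi(z)=\big[\ell(z,y)-\min\ell(\cdot,y)\big]+\sum_iw_i^+\varphi(u_i(z)). \tag{5.2}$$

Every term is nonnegative, and expansion shows that $\Phi-\Psi^+$ is constant.

At the starting point $z=x$, the bracket is at most $M\omega^2/2$. By (2.3),

$$u_i(x)=\frac{\lambda_i(\lambda_i-y_i)+y_i\lambda_i^+}{(\lambda_i^+)^2}.$$

The safeguard gives $y_i\le\lambda_i^+\le\max(\lambda_i,y_i)$. So the numerator is at least $\lambda_i^2-\lambda_iy_i+y_i^2\ge\frac34(\lambda_i^+)^2$, and $u_i(x)\ge\frac34$.

Next, (3.3), (3.4) and part (i) give

$$|\lambda_i-y_i|\lesssim\eta,\qquad|\lambda_i^+-y_i|\le\eta,\qquad\lambda_i^+\gtrsim\eta.$$

Hence $\lambda_i\lesssim\lambda_i^+$ and $|u_i(x)-1|\lesssim\eta/\lambda_i^+$. Since $\varphi(u)\le(u-1)^2/u$ and $w_i^+=\mu(\lambda_i^+)^2$, we conclude that $\Phi(x)\lesssim\eta^2$.

Every inner iterate $z$ has $\Phi(z)\le\Phi(x)$, and $w_i^+\gtrsim\eta^2$. Thus $\varphi(u_i(z))\lesssim1$, and so $u_i(z)\gtrsim1$. Consequently $r_i^+(z)\gtrsim s_i^+$, and

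$$\underline r\gtrsim\eta,\qquad L\lesssim1 \tag{5.3}$$

at every inner iterate.

**(iii) The count.** Let

$$\Gamma_j=\Psi^+(x^{(k+1,j)})-\min\Psi^+,\qquad\chi_j=\max(\sqrt{\Gamma_j},\omega^+).$$

Part (ii) gives $\Gamma_j\lesssim\eta^2$, and strong convexity gives $\Gamma_j\le M\|G\|^2/2$. Until termination, therefore, $\chi_j\lesssim\min(\eta,\|G\|)$. By (5.3) and Lemma 4.2(c), iteration $j$ is very successful if $\Delta\le\chi_j/C$.

The sequence $\chi_j$ does not increase, and the initial radius is at least $\chi_0/C$. Induction then gives $\Delta^{(k+1,j)}\gtrsim\chi_j$. By Lemma 4.2(b), each successful iteration reduces $\Gamma_j$ by at least $\max(\Gamma_j,(\omega^+)^2)/C$. Hence

$$n_s\lesssim1+|\log\omega^+|\lesssim k+1.$$

Inequality (4.3), with $\underline\Delta=\omega^+/C$, gives the same bound for $n_u$.

Finally, Step 4 is executed at most $C$ times. By (4.2), the run has at most $C\log(1/\epsilon)$ outer iterations, and summation proves the last claim. ■

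In this setting the safeguard also keeps the asymptotic property that motivated our question. The proof is a short version of the argument of Conn *et al.* (1992).

**Theorem 5.3** *In addition to the assumptions of Theorem 5.2, let $\epsilon=0$ and suppose that*

*(a) the second derivatives of $f$ and $c$ are Lipschitz near $x^*$, and $\lambda_i^*+c_i(x^*)>0$ for all $i$;*

*(b) $H=\nabla^2\Psi$, and the initial radius is at least $\|G\|^\zeta/\kappa$ for a fixed $\zeta\in(0,1)$; and*

*(c) every step with $\|p\|<\Delta/\kappa$ satisfies $\|Hp+G\|\le\|G\|^{1+\xi}$, where $0<\xi\le1$ and $\beta_\omega<(1+\xi)\beta_\eta$.*

*Then $N_k\le1$ for all sufficiently large $k$.*

**Proof.** Here constants may depend on the problem. Eventually $\mu$ is fixed, only Step 3 is executed, and $\|\lambda^{(k+1)}-\lambda^{(k)}\|=O(\eta^{(k)})$. By the remarks after (4.2) and the uniqueness of the multiplier, $(x^{(k)},\lambda^{(k)})\to(x^*,\lambda^*)$.

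By (a), the limiting slacks $c_i(x^*)+\mu\lambda_i^*$ are positive. So $\nabla\Psi$ and $\nabla^2\Psi$ are Lipschitz in $(x,\lambda)$ near the limit. The initial gradient in iteration $k+1$ therefore satisfies $\|G\|=O(\eta^{(k)})$.

If a step is computed, ${\rm pred}\ge0$ gives $\|p\|\le2M\|G\|=o(\Delta)$, so (c) applies. The predicted reduction is at least a constant times $\|G\|^2$, and the model error is $O(\|G\|^3)$. The step is thus accepted for large $k$. The new gradient has norm at most

$$\|G\|^{1+\xi}+O(\|G\|^2)=O(\mu^{k(1+\xi)\beta_\eta})=o(\omega^{(k+1)}).\qquad■$$

## 6 Conclusions

With exact second derivatives and standard steps, the Lagrangian barrier algorithm can need a number of inner iterations that is doubly exponential in the outer iteration index. This happens on regular projection problems in the plane, and under AS1 and AS2 the growth can be no faster. The cause is the superlinear decay of the estimate for a constraint that is identified late. A floor on the estimates restores polynomial complexity, and under the assumptions of Theorem 5.2 it gives polylogarithmic complexity.

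The lower bound does not cover steps that violate AS3, such as those with second-order corrections, or models built from primal-dual or quasi-Newton matrices. We have also not determined the exact dependence on $\epsilon$ for unsafeguarded runs in which the penalty parameter is reduced.
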